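\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Asymptotically ruin-optimal liquidations in DeFi}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The insurance pool of a decentralised derivatives exchange inherits the positions of distressed traders and must trade out of them. We ask how small it can make the probability of ever exhausting its equity, when the price is Brownian and positions arrive as a symmetric compound Poisson flow with finite mean size.
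With linear temporary impact and no permanent impact, survival is possible if and only if the sizes have a finite moment of order $4/3$, whereas the known ergodic optimal strategy needs a finite variance.
For large initial equity $y$ we find the exact asymptotics of the minimal ruin probability for regularly varying sizes of index above $4/3$. For light tails satisfying a mild regularity condition we find the exact asymptotics of its logarithm, which is $-y^{3/5+o(1)}$.
Both are attained by an explicit rule, which also earns the largest possible long-run reward on survival. Its risk aversion falls as equity grows, and it never trades more than two thirds of the way to the pool's bankruptcy price.
These results extend, with other exponents, to concave power-law temporary impact.
With linear permanent impact we obtain the exact asymptotics when net income is positive and the sizes are regularly varying of index above two.
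\end{abstract}

\keywords{Ruin probability, Optimal execution, Decentralised finance, Insurance pool}
\subjclass[2020]{Primary 93E20; Secondary 91G05, 91G80, 60F10}
\maketitle

\section{Introduction}

On some derivatives exchanges in decentralised finance (DeFi), a trader who runs out of margin loses both the position and the remaining collateral to an insurance pool. The pool then unwinds the position. Fast trading costs slippage, and slow trading leaves the pool exposed to the price. If its equity runs out, further losses fall on solvent traders through loss socialisation or auto-deleveraging, as happened on several venues in October 2025~\cite{chitra}.

Cao and \v{S}i\v{s}ka~\cite{cs} modelled the unwinding as an ergodic control problem with a quadratic inventory penalty. They showed that the optimal trading rate is proportional to the inventory. In their criterion the pool cannot fail, its balance plays no role, and the risk aversion is left to the user. Yet the pool exists to prevent one particular event, so we ask the following.

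{\em How small can the pool make the probability of ever being exhausted, which strategy achieves this, and how much long-run income must be given up?}

Our main answers concern large pools in a market without permanent impact.
\begin{enumerate}[i)]
\item We give a necessary and sufficient condition on the position sizes for survival to be possible.
\item We compute the asymptotics of the minimal ruin probability over all adapted strategies, exactly for regularly varying sizes and on the logarithmic scale for regular light tails.
\item We give a feedback rule which attains these asymptotics and loses no long-run income on survival.
\item For linear impact, we show that every proportional rule has the wrong order of ruin probability, and can fail with certainty in markets where survival is possible.
\end{enumerate}

\subsection{Existing literature}
The trading model is that of Almgren and Chriss~\cite{ac}, with the power-law impact of Almgren~\cite{almgren}. For a single position, Schied and Sch\"oneborn~\cite{ss} relate the selling rate to a wealth-dependent risk aversion. Min, Moallemi and Maglaras~\cite{mmm} minimise the conditional value-at-risk of the cost, and the scaling of risk-adjusted cost as the $4/3$ power of the position already appears in their solution. Barucci and Lan~\cite{bl} maximise the probability that a broker's performance reaches an upper barrier before a lower one. Caccioli, Bouchaud and Farmer~\cite{cbf} study bankruptcy during a fixed liquidation schedule and propose impact-adjusted valuation, which we adopt. No new positions arrive in these works. Random inflows are treated, under expected-cost criteria, in~\cite{cs} and by Nutz, Webster and Zhao~\cite{nwz}. The work on auto-deleveraging~\cite{chitra,chmn} concerns how losses are allocated when ordinary liquidation fails, and~\cite{chitra,sepper} size the insurance fund by risk measures of the deficit.

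For an insurer with heavy-tailed claims, ruin asymptotics are due to Embrechts and Veraverbeke~\cite{ev}. For ruin minimisation by investment and reinsurance see Schmidli~\cite{schmidli} and Gaier, Grandits and Schachermayer~\cite{ggs}. We borrow the martingale method and the principle of a single large claim from this theory. In our problem, however, the law of a claim is not given, since the loss on a position depends on how it is traded. We know of no earlier result on the minimal ruin probability in this setting.

\subsection{Ruin formulation of the optimal liquidation problem}
The pool sells at a rate $\nu_t\in\mathbb R$. The mark price follows $\mathrm dS_t=-b\nu_t\dd t+\sigma\dd W_t$, and trades are executed at $S_t-k\sgn(\nu_t)|\nu_t|^\delta$. Here $\sigma,k>0$, $b\ge0$ and $\delta\in(0,1]$, and we put $p=1+\delta$. The linear case $\delta=1$ is that of~\cite{cs}. The case $b=0$ describes, for instance, a pool marked to an external index that its trades do not move.

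Positions $\xi_1,\xi_2,\dots$ arrive at the jump times $T_1<T_2<\cdots$ of a Poisson process of rate $2\lambda>0$. They are i.i.d.\ and symmetric, with sizes $\zeta_j=|\xi_j|>0$ of mean $\eta<\infty$. We write $\xi,\zeta$ for generic copies. Each position brings collateral $m\zeta_j$, where $m>0$ is the constant $rS_0$ of the simplified cash dynamics in~\cite{cs}. The inventory $Q$ and equity $Y$ are
\begin{align}
Q_t&=q-\int_0^t\nu_s\dd s+\sum_{T_j\le t}\xi_j,\\
Y_t&=y-k\int_0^t|\nu_s|^p\dd s+\sigma\int_0^tQ_s\dd W_s+\sum_{T_j\le t}\Big(m\zeta_j-bQ_{T_j-}\xi_j-\frac b2\zeta_j^2\Big).\label{Y}
\end{align}
Two accounting conventions lead to~\eqref{Y}. First, a position is taken over at the mark price. The wealth process in~\cite{cs} has an additional jump $S\xi$, which has mean zero and does not affect the ergodic criterion. Second, $Y$ is the marked-to-market equity less the permanent impact cost $bQ^2/2$ of closing the position, so the pool cannot improve its solvency by pushing up its own mark.

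The ruin time is $\tau=\inf\{t:Y_t\le0\}$, and we study
\[
\psi(y,q)=\inf_{\nu}\PP_{y,q}(\tau<\infty),\qquad \psi(y)=\psi(y,0).
\]
The mean income before slippage is
\[
\gamma=2\lambda m\eta-\lambda b\,\E\zeta^2,
\]
where the last term is absent if $b=0$. This is the ergodic constant of~\cite{cs} at zero risk aversion, with $\E\zeta^2$ in place of $\eta^2$.

The answers involve the constants
\begin{equation}\label{constants}
n=2+\frac1\delta,\qquad a=1+\frac1n,\qquad A=\frac{2\delta k}{n\sigma^2}\Big(\frac a{pk}\Big)^{p/\delta}.
\end{equation}
For linear impact, $n=3$, $a=4/3$ and $A=8/(27k\sigma^2)$. Given a bounded, positive, locally Lipschitz function $\phi$ on $(0,\infty)$, define the \emph{capped rule}
\begin{equation}\label{rule}
\nu^\phi(y,q)=\sgn(q)\min\bigg\{\Big(\frac{\phi(y)q^2}{\delta k}\Big)^{1/p},\ \Big(\frac{a\,y}{pk|q|}\Big)^{1/\delta}\bigg\}.
\end{equation}
For $\delta=1$ the first term is the rate $\sqrt{\phi/k}\,|q|$ of~\cite{cs}, with a risk aversion that depends on equity. To read the second term, note that a price move of size $y/|q|$ bankrupts the pool. The rule limits slippage to the fraction $a/p$ of this distance, which is $2/3$ for linear impact and $5/6$ for square-root impact.

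\subsection{Our contribution}
For $b=0$ and regularly varying sizes of index above $a$, we show that a large, optimally run pool fails as often as a classical insurer whose claims are $\zeta^a\Xi$, for an explicit random variable $\Xi$. For $b=0$ and regular light tails there is no Lundberg exponent: the minimal ruin probability is a stretched exponential, even for bounded sizes. In both cases we say how to choose the risk aversion that is free in~\cite{cs}.

The proofs start from an explicit self-similar solution of the Hamilton--Jacobi--Bellman (HJB) equation without arrivals. We deform it into subsolutions and supersolutions of the full nonlocal equation which agree asymptotically. No regularity of $\psi$ is needed.

\section{Results}
The Brownian motion $W$, the times $(T_j)$ and the positions $(\xi_j)$ are independent. Let $(\mathcal F_t)$ be the augmented filtration generated by $W$ and the arrivals. A strategy is admissible if it is progressively measurable and $\int_0^T|\nu_t|^p\dd t<\infty$ almost surely for every $T$. In particular, the pool may speculate.

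The rule~\eqref{rule} is locally Lipschitz on $\{y>0\}$, is bounded by a multiple of $|q|^{2/p}$, and reduces $|Q|$ between arrivals. It therefore defines an admissible strategy, which we set to zero after ruin. Its ruin probability from $(y,0)$ is denoted by $\psi^\phi(y)$. Unless stated otherwise, limits are taken as $y\to\infty$.

\subsection{Solvency and the minimal ruin probability}

\begin{theorem}\label{thm:solv}
Let $b=0$. If $\E\zeta^a=\infty$, then ruin is certain under every strategy and from every initial state. If $\E\zeta^a<\infty$, then $\psi(y)\le\psi^\phi(y)\to0$ for $\phi(y)=R/(1+y)$ and any sufficiently large constant $R$.
\end{theorem}

Let $\Xi>0$ be independent of $\zeta$, with density proportional to $e^{-Az^n}$. Its moments are $\E\Xi^s=A^{-s/n}\Gamma(\frac{s+1}n)/\Gamma(\frac1n)$.

\begin{theorem}[heavy tails]\label{thm:heavy}
Let $b=0$ and let $\PP(\zeta>x)$ be regularly varying with index $-\alpha$, where $\alpha>a$. Take $\phi(y)=\log(e+y)/(1+y)$. Then
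\[
\psi(y)\sim\psi^\phi(y)\sim\frac{2\lambda}{\gamma}\,\E(\zeta^a\Xi-y)^+\sim\frac{a\,\E\Xi^{\alpha/a}}{(\alpha-a)\,m\eta}\;y\,\PP(\zeta>y^{1/a}).
\]
\end{theorem}

For light tails put $I(x)=-\log\PP(\zeta\ge x)$. We assume the following.
\begin{enumerate}
\item[(L)] Either $\zeta$ is bounded, or $I(x)/x$ is asymptotically equivalent, as $x\to\infty$, to a positive nondecreasing function.
\end{enumerate}
This covers exponential, gamma and Gaussian tails. With $\beta=2/(1+4\delta)$, define for $y>1$
\begin{equation}\label{rate}
\mu(y)=\inf_{x>0}\frac{\beta\log y+I(x)}x,\qquad
\cE(y)=\min_{q>0}\Big\{\mu(y)\,q+\frac{Ay^n}{q^{n+1}}\Big\}.
\end{equation}
The two terms in $\cE$ are the logarithmic costs of a burst of arrivals of total size $q$ and of the price move which then ruins the pool.

\begin{theorem}[light tails]\label{thm:light}
Let $b=0$ and assume \textup{(L)}. Take $\phi(y)\sim\frac{n\sigma^2}{2(n+2)}\,\cE(y)/y$. Then
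\[
-\log\psi(y)\sim-\log\psi^\phi(y)\sim\cE(y)=y^{n/(n+2)+o(1)}.
\]
For linear impact, $\cE(y)=\frac52\big(\mu(y)^4y^3/(27k\sigma^2)\big)^{1/5}$.
\end{theorem}

\subsection{Comparison with the ergodic problem}
The next result shows that these rules lose no income in the long run.

\begin{theorem}\label{thm:growth}
Let $b=0$, $y>0$ and $q=0$. Every strategy satisfies
\[
\limsup_{T\to\infty}\frac1T\E Y_{T\wedge\tau}\le\gamma\,\PP(\tau=\infty).
\]
In the setting of Theorem~\ref{thm:heavy} or Theorem~\ref{thm:light}, the rule $\nu^\phi$ gives $Y_{T\wedge\tau}/T\to\gamma\mathbf 1_{\{\tau=\infty\}}$ in $L^1$ as $T\to\infty$.
\end{theorem}

In those settings the best ergodic reward of a pool that can fail thus lies between $\gamma(1-\psi^\phi(y))$ and $\gamma(1-\psi(y))$. A constant risk aversion, whatever its value, gives the wrong order of ruin probability.

\begin{prop}\label{prop:lin}
Let $b=0$ and $\delta=1$. Let $\psi^{\rm lin}(y)$ be the ruin probability from $(y,0)$ under $\nu=\varrho Q$, for a constant $\varrho>0$. There are constants $c,C>0$ such that the following hold.
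\begin{enumerate}[i)]
\item If $\E\zeta^2=\infty$, then $\psi^{\rm lin}\equiv1$.
\item If $\PP(\zeta>x)$ is regularly varying with index $-\alpha<-2$, then $\psi^{\rm lin}(y)\ge cy\,\PP(\zeta>\sqrt y)$ for large $y$.
\item For every size distribution, $\psi^{\rm lin}(y)\ge\exp(-C\sqrt y\log y)$ for large $y$.
\end{enumerate}
\end{prop}

\subsection{Permanent impact}
If $b>0$, each position carries a cost $b\zeta^2/2$ that no strategy avoids. For heavy tails this cost takes the place of $\zeta^a\Xi$.

\begin{theorem}\label{thm:perm}
Let $b>0$, let $\PP(\zeta>x)$ be regularly varying with index $-\alpha<-2$, and let $\gamma>0$. Take $\phi(y)=(1+y)^{-1/2}$. Then
\[
\psi(y)\sim\psi^\phi(y)\sim\frac{2\lambda}\gamma\,\E\Big(\frac b2\zeta^2-y\Big)^+.
\]
\end{theorem}

\section{Parameters and examples}
The rules in Theorems~\ref{thm:heavy} and~\ref{thm:perm} use only the temporary impact parameters $k,\delta$ and the state $(Y,Q)$. They need no estimate of the volatility, the arrival rate or the tail index. The rule in Theorem~\ref{thm:light} also needs $\sigma$ and $\mu$. Exponential sizes give $\mu=1/\eta$. Sizes with essential supremum $\bar\zeta$ give $\mu\sim\beta\log y/\bar\zeta$. A Gaussian tail with variance $s^2$ gives $\mu\sim\sqrt{2\beta\log y}/s$.

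Take $\delta=1$ and $b=0$. With exponential sizes, the least capital that keeps the ruin probability below $\eps$ is asymptotic, as $\eps\to0$, to
\[
(27k\sigma^2\eta^4)^{1/3}\Big(\frac25\log\frac1\eps\Big)^{5/3}.
\]
The margin $m$ does not appear. The volatility does, although it is absent from the ergodic constant of~\cite{cs}.

Equity trade sizes have been reported to have a tail index near $3/2$~\cite{gpgs}. If liquidated positions have this index, then every proportional rule is ruined with probability one, whatever the margin and the capital. The capped rule has ruin probability $y^{-1/8+o(1)}$.

For the values $k=10^{-3}$, $\sigma=0.5$ and $b=10^{-5}$ used in~\cite{cs}, the cost $b\zeta^2/2$ exceeds the scale $A^{-1/3}\zeta^{4/3}$ of $\zeta^a\Xi$ only for sizes above $10^6$, against a mean size of $10$. This suggests that the results for $b=0$ remain relevant for small $b$, but we do not prove a uniform statement.

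\section{Conclusion}
Without permanent impact, a single moment of the position sizes decides whether an insurance pool can survive. For the two classes of tails considered, two changes make the ergodic strategy asymptotically optimal for ruin: a risk aversion that falls with equity, and a limit price tied to the bankruptcy price.

The optimality is asymptotic, and we do not identify the minimiser for a given finite equity. For $b>0$ we treat only regularly varying sizes. As in~\cite{cs}, arrivals are independent of the price, so cascades triggered by the pool's own trades are outside the model.

\section{Proofs}
Constants $c,C>0$ may depend on the model and on fixed auxiliary parameters, but not on the state $(y,q)$. Terms $o(\cdot)$ are uniform in $q$ over the region under discussion. We take $b=0$ until Section~\ref{sec:perm}.

\subsection{The generator and the problem without arrivals}
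The generator of $(Y,Q)$ is $\cL=\cD+\cJ$, where
\[
\cD u=\tfrac12\sigma^2q^2u_{yy}-k|\nu|^pu_y-\nu u_q,\qquad
\cJ u=2\lambda\,\E[u(y+m\zeta,q+\xi)-u(y,q)].
\]
For $q\ne0$ write $z=y/|q|^a$ and $\nu=\sgn(q)|q|^{3-2a}v$, so that $|\nu|^p=|q|^{2-a}|v|^p$. If $w'<0$ and $\chi=-w''/w'$, then
\begin{equation}\label{scaling}
\cD[w(z)]=|q|^{2-2a}|w'(z)|\big(\tfrac12\sigma^2\chi(z)+k|v|^p-azv\big).
\end{equation}
The expression $azv-k|v|^p$ is largest at $v_0(z)=(az/(pk))^{1/\delta}$, which corresponds to the cap in~\eqref{rule}. Its maximum is
\begin{equation}\label{ham}
\tfrac\delta p\,azv_0(z)=\tfrac12\sigma^2nAz^{n-1}.
\end{equation}
Put $\Phi(z)=\PP(\Xi>z)$ and $\Pi(y,q)=\Phi(y/|q|^a)$, with $\Pi(y,0)=0$. For $w=\Phi$ we have $\chi=nAz^{n-1}$. Hence $\Pi$ solves the HJB equation without arrivals,
\begin{equation}\label{hjb}
\inf_\nu\cD\Pi=0\quad\text{on }\{y>0\}.
\end{equation}
The function $\Pi$ is smooth on $\{y>0\}$, convex and nonincreasing in $y$, and increasing in $|q|$. It is Lipschitz on $\{y\ge\eps\}$, because $|\Pi_y|=z|\Phi'(z)|/y$ and $|\Pi_q|=az^{1+1/a}|\Phi'(z)|y^{-1/a}$.

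We use the following standard facts.
\begin{enumerate}
\item[(F1)] Let $U\ge0$ satisfy $\cL U\le0$ under $\nu^\phi$ on an open set $O\subset\{y>0\}$. Suppose $U\ge c$ wherever the process can first leave $O$. Then $\psi^\phi(y)\le U(y,0)/c$ for $(y,0)\in O$, since the stopped process $U(Y,Q)$ is a supermartingale.
\item[(F2)] Let $\vartheta$ be a stopping time. The noise after $\vartheta$ is independent of $\mathcal F_\vartheta$. So any Borel lower bound for $\psi$, evaluated at $(Y_\vartheta,Q_\vartheta)$, bounds $\PP(\tau<\infty\mid\mathcal F_\vartheta)$ from below on $\{\vartheta<\tau\}$.
\item[(F3)] Let $\mathcal G$ be the $\sigma$-field generated by all arrivals. Given $\mathcal G$, the process $W$ is still a Brownian motion. By localisation and Fatou's lemma,
$\E[Y_{t\wedge\tau}\mid\mathcal G]\le y+m\sum_{T_j\le t}\zeta_j$ for every strategy and every finite $\mathcal G$-measurable time $t$.
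\item[(F4)] For $1\le\kappa\le2$, symmetry and Clarkson's inequality give $\E|q+\xi|^\kappa\le|q|^\kappa+\E\zeta^\kappa$.
\item[(F5)] Let $\PP(X>y)$ be regularly varying with index $-\rho<0$. Let $w\ge0$ be bounded, continuous, nonincreasing and $O(z^{-M})$ for some $M>\rho$. Breiman's lemma~\cite{breiman} gives
$\E w(y/X)\sim\PP(X>y)\int_0^\infty w(z)\rho z^{\rho-1}\dd z$.
\item[(F6)] A regularly varying function of index $\rho$ is asymptotic to a smooth $f$ with $yf'/f\to\rho$ and $y^2f''/f\to\rho(\rho-1)$. If $\rho<-1$, then $\int_y^\infty f\sim yf(y)/(-\rho-1)$. See~\cite[Sections 1.5 and 1.8]{bgt}.
\end{enumerate}

\subsection{Lower bounds valid for every strategy}

\begin{lemma}\label{lem:low}
\begin{enumerate}[i)]
\item For $0<q_1<|q|$, we have $\psi(y,q)\ge\Pi(y,|q|-q_1)\exp\big(-2\sqrt\lambda\,y/(\sigma q_1)\big)$.
\item $\liminf_{|q|\to\infty}\inf_{y>0}\big(\psi(y,q)-\Pi(y,q)\big)\ge0$.
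\item For every $K$, $\psi$ is bounded away from zero on $\{y\le K(1+|q|^a)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $y_1,q_1,\kappa>0$ let $u(y,q)=\Pi(y+y_1,(|q|-q_1)^+)e^{-\kappa y}$, so that $0\le u\le1$ on $\{y\ge0\}$. By~\eqref{hjb}, $\Pi_{yy}\ge0$ and $\Pi_y\le0$,
\begin{equation}\label{strict}
\cD u\ge\tfrac12\sigma^2q_1^2\kappa^2u\quad\text{for every }\nu.
\end{equation}

i) Take $\kappa=2\sqrt\lambda/(\sigma q_1)$. Then $\cD u\ge2\lambda u$, so $u(Y_t,Q_t)\mathbf 1_{\{t<T_1\}}$, stopped at $\tau$, is a bounded submartingale. Hence $u(y,q)\le\PP(\tau<T_1)$. Let $y_1\to0$.

ii) Let $\ell$ be the absolute initial inventory. Take $y_1=\eps\ell^a$, $q_1=\eps\ell$ and $\kappa=\eps\ell^{-a}$. Then $u$ is a fixed Lipschitz function of $(y/\ell^a,q/\ell)$, so $\cJ u\ge-C/\ell$ for $\ell\ge1$. On $\{y>0,\,u>\eps\}$, inequality~\eqref{strict} gives
\[
\cL u\ge\tfrac12\sigma^2\eps^5\ell^{2-2a}-C/\ell.
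\]
This is a positive constant for large $\ell$, because $a<3/2$. As $u$ is bounded, the process leaves that set in finite time. Therefore $u(y,q)\le\PP(\tau<\infty)+\eps$. With $z=y/\ell^a$, the left side equals $\Phi((z+\eps)/(1-\eps)^a)e^{-\eps z}$, which tends to $\Phi(z)$ uniformly in $z$ as $\eps\to0$.

iii) For large $|q|$ use ii). Otherwise $y$ is at most some constant $K'$. Choose $x>0$ with $\PP(x\le\zeta\le2x)>0$. Before the first arrival, the equity stopped at ruin is a nonnegative supermartingale. So with probability at least $1/2$, either $\tau<T_1$ or $Y_{T_1-}\le2K'$. Given the past, with a fixed positive probability $\zeta_1\in[x,2x]$ and $\xi_1Q_{T_1-}\ge0$. Now apply i) at time $T_1$ with $q_1=x/2$.
\end{proof}

\begin{lemma}\label{lem:path}
Under any strategy, the following hold almost surely on $\{\tau=\infty\}$.
\begin{enumerate}[i)]
\item $Y_t/(1+|Q_t|^a)\to\infty$ as $t\to\infty$.
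\item If $\E\zeta^\kappa=\infty$ for some $\kappa>1$, then $\liminf_{t\to\infty}Y_t/(1+|Q_t|^\kappa)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The martingale $\PP(\tau<\infty\mid\mathcal F_t)$ tends to $0$ on $\{\tau=\infty\}$. By (F2) and Lemma~\ref{lem:low} iii), the process must then eventually stay outside each set $\{y\le K(1+|q|^a)\}$.

ii) By the Borel--Cantelli lemma, $\zeta_j^\kappa/j\to\infty$ along a $\mathcal G$-measurable subsequence. By (F3) and the law of large numbers, $\E[Y_{T_j\wedge\tau}\mid\mathcal G]=O(j)$. Fatou's lemma along the subsequence gives $\liminf_jY_{T_j\wedge\tau}/\zeta_j^\kappa=0$. Finally, $Y_{T_j-}\le Y_{T_j}$, and one of $|Q_{T_j-}|$, $|Q_{T_j}|$ is at least $\zeta_j/2$.
\end{proof}

\subsection{A supersolution for the capped rule}\label{sec:super}
Assume $\E\zeta^a<\infty$. Fix $N\ge3$ and $\eps\in(0,1)$ such that $\gamma_\eps:=\gamma-4\lambda\eps\,\E\zeta^a>0$. We replace $\Phi$ by the function
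\[
w(z)=C_N\int_z^\infty\Big(1+\frac{At^n}N\Big)^{-N}\dd t,\qquad\text{normalised by } w(1/N)=1.
\]
Put $M=nN-1\ge8$. Then $w\asymp z|w'|\asymp z^{-M}$ on $[1/N,\infty)$, and $z|w'|\le Cw$ on $(0,\infty)$. Write $H(y)=\E\,w\big(y/((1+\eps)\zeta)^a\big)$ and $R(y)=y\phi(y)$.

\begin{prop}\label{prop:super}
There are $R_0\ge1$ and $s_0>0$ with the following property. Let $s\in[0,s_0]$ and let $R(y)\ge R_0$ for large $y$. Let $f>0$ be decreasing and integrable at infinity, with $y|f'|+y^2|f''|\le Cf$ and
\begin{equation}\label{fcond}
\liminf\frac{\gamma_\eps\, y^sf(y)}{2\lambda H(y)}\ge1,\qquad y^{s+M/3}f(y)\to\infty,\qquad y^{1+s}R(y)^Mf(y)\to0.
\end{equation}
Put $g(y)=\int_y^\infty f$. Then, for large $y_1$, the function
\[
U(y,q)=y^{-s}w(z)+g(y)+\eps f(y)|q|^a
\]
satisfies $\cL U\le0$ under $\nu^\phi$ on $O=\{y>y_1,\ |q|^a<Ny\}$.
\end{prop}

\begin{proof}
Write $u=y^{-s}w(z)$ and $\tilde u=g+\eps f|q|^a$. At $q=0$ the function $u$ and all the $\cD$ terms vanish, and we read $u/|q|$ as $0$. For the capped rule, $v=\min\{(R/(\delta kz))^{1/p},v_0(z)\}$. For $z\ge1/N$ and $R\ge1$ this gives
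\begin{equation}\label{vbounds}
c/z\le v^p\le azv/(pk).
\end{equation}

\emph{Step 1: the term $\cD u$.} For our $w$ we have $\chi=nAz^{n-1}/(1+Az^n/N)$. We claim that, for some $c_1>0$ and all $z\ge1/N$,
\[
\tfrac12\sigma^2\chi\le(1-c_1)\tfrac\delta p\,azv.
\]
Where $v=v_0$, this follows from~\eqref{ham}. Elsewhere $zv=(R/(\delta k))^{1/p}z^{\delta/p}$ while $\chi\le nN/z$, so the claim holds if $R_0$ is large.

By~\eqref{vbounds}, $azv-kv^p\ge\frac\delta pazv$. Hence the bracket in~\eqref{scaling} is at most $-czv$. For $s\le1$, differentiating the factor $y^{-s}$ adds to this bracket the amount
\[
\frac s{|w'|}\Big(\frac{kv^pw}z+\frac{\sigma^2|w'|}z+\frac{\sigma^2(s+1)w}{2z^2}\Big)\le Cs\Big(v^p+\frac1z\Big)\le Cszv.
\]
Since $|q|^{2-2a}v=|\nu|/|q|$ and $z|w'|\asymp w$, a small $s_0$ yields some $c_2>0$ with
\begin{equation}\label{Du}
\cD u\le-2c_2\,|\nu|\,u/|q|.
\end{equation}

\emph{Step 2: the term $\cD\tilde u$.} By the bounds on $f',f''$ and by~\eqref{vbounds},
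\[
\cD\tilde u\le f|q|^{2-a}\Big(kv^p+\frac Cz+\frac{Cv^p}z+\frac C{z^2}-\eps av\Big)\le f|q|^{2-a}v\,(Cv^\delta-\eps a).
\]
As $v^p\le R/(\delta kz)$, this is negative for $z\ge C'R$ with $C'$ large. For $z\le C'R$, the bound $v^\delta\le Cz$ shows that it is at most $Cyf|\nu|/|q|$. There $u\ge cy^{-s}R^{-M}$, so $yf=o(u)$ by the third condition in~\eqref{fcond}. Together with~\eqref{Du}, this gives $\cD U\le-c_2|\nu|u/|q|$ for large $y$.

\emph{Step 3: jumps.} For fixed $x$ we have $f(y+x)/f(y)\to1$, so Fatou's lemma gives $\cJ g\le-(\gamma-o(1))f$. By (F4) and the monotonicity of $f$,
\[
\cJ\tilde u\le\big(-\gamma+2\lambda\eps\,\E\zeta^a+o(1)\big)f.
\]
After a jump, $u$ is at most $y^{-s}w(y/(|q|+\zeta)^a)$. The bound $z|w'|\le Cw$ gives $w(z/t)\le t^Cw(z)$ for $t\ge1$. So on $\{\zeta\le|q|/\eps\}$ the increase of $u$ is at most $Cu\zeta/|q|$. On the complement, $|q|+\zeta\le(1+\eps)\zeta$. Therefore
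\begin{equation}\label{Ju}
\cJ u\le C_1u/|q|+2\lambda y^{-s}H(y).
\end{equation}
If $|\nu|\ge C_1/c_2$, the first term is absorbed by $\cD U$. Suppose $|\nu|<C_1/c_2$. On $O$ the cap in~\eqref{rule} tends to infinity with $y$, so it is inactive. Then $\phi q^2\le C$, and so $|q|\le C\sqrt y$. As $a\le4/3$,
\[
u/|q|\le Cy^{-s-M}|q|^{aM-1}\le Cy^{-s-M/3}=o(f).
\]
In both cases $\cL U\le(-\gamma+2\lambda\eps\,\E\zeta^a+\gamma_\eps+o(1))f$, which is negative for large $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:solv}}
If $\E\zeta^a=\infty$, the two parts of Lemma~\ref{lem:path} contradict each other on $\{\tau=\infty\}$. So this event is null.

If $\E\zeta^a<\infty$, apply Proposition~\ref{prop:super} with $s=0$ and $f(y)=K\,\E(1+y/\zeta^a)^{-2}$. This function is decreasing and satisfies the derivative bounds. Its integral over $(0,\infty)$ is $K\E\zeta^a$, so $yf(y)\to0$. Also $f\ge cy^{-2}$ for $y\ge1$, and $w(z)\le C(1+z)^{-2}$. Hence~\eqref{fcond} holds for large $K$.

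Since $Y$ has no negative jumps, the process leaves $O$ either at $y=y_1$ or with $w(z)\ge1$. By (F1), $\psi^\phi(y)\le g(y)/\min\{1,g(y_1)\}\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:heavy}}\label{sec:heavy}
Put $\bar F(y)=\PP(\zeta^a>y)$. By (F5), $\PP(\zeta^a\Xi>y)\sim\E\Xi^{\alpha/a}\bar F(y)$. The last equivalence of the theorem follows from (F6).

\emph{Upper bound.} Take $N$ with $M/3>\alpha/a$. By (F5), $H\sim h_{N,\eps}\bar F$, where
\[
h_{N,\eps}=(1+\eps)^\alpha\int_0^\infty w(z)\frac\alpha az^{\alpha/a-1}\dd z.
\]
By dominated convergence, $h_{N,\eps}\to\E\Xi^{\alpha/a}$ as $N\to\infty$ and $\eps\to0$. For $s\in\{0,s_0\}$, use (F6) to choose a smooth $f_s\sim2\lambda y^{-s}H/\gamma_\eps$. Since $R(y)\sim\log y$, Proposition~\ref{prop:super} applies. It gives supersolutions $U_0$ and $U_{s_0}$ on a common set $O$.

The function $U_0+U_{s_0}/g_{s_0}(y_1)$ is at least $1$ at every exit from $O$. By (F1),
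\[
\psi^\phi(y)\le g_0(y)+Cg_{s_0}(y)\sim\frac{2\lambda h_{N,\eps}}{\gamma_\eps}\int_y^\infty\bar F.
\]
Now let $N\to\infty$ and $\eps\to0$.

\emph{Lower bound.} Fix $0<\kappa<2\lambda/\gamma$. Let $g(x)=\kappa\,\E(\zeta^a\Xi-x)^+$ and $f=-g'$. The function $g$ is $C^2$, convex and decreasing on $(0,\infty)$. For small $\eps$ and large $y_1$, write $x=y+y_1$ and $O=\{y>0,\ |q|<\eps^2x^{1/a}\}$. Define
\[
u(y,q)=\begin{cases}g(x)&\text{on }O,\\(1-\eps)\Pi(x,q)&\text{on }\{y>0\}\setminus O,\\1&\text{on }\{y\le0\}.\end{cases}
\]
On $\{y>0\}\setminus O$ we have $\Pi(x,q)\ge\Phi(\eps^{-2a})$ and $|q|\ge\eps^2y_1^{1/a}$. So for large $y_1$, Lemma~\ref{lem:low} ii) gives $u\le\psi$ off $O$. Enlarging $y_1$, we also have $g(y_1)\le\eps\Phi(\eps^{-2a})$, so $u$ increases whenever the process leaves $O$.

On $O$ we have $\cD u\ge0$ for every $\nu$. A jump that stays in $O$ changes $u$ by at least $-f(x)m\zeta$. A jump with $\eps\le\zeta x^{-1/a}\le1/\eps$ leads to a state with $|q'|\ge(1-\eps)\zeta$ and $x'\le(1+\eps)x$, which lies outside $O$. Hence
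\[
\cJ u\ge-\gamma f(x)+2\lambda(1-2\eps)\,\E\big[\Pi((1+\eps)x,(1-\eps)\zeta);\ \eps\le\zeta x^{-1/a}\le1/\eps\big].
\]
By scaling and regular variation, the expectation is asymptotic, as $x\to\infty$, to
\[
\bar F(x)\int_\eps^{1/\eps}\Pi(1+\eps,(1-\eps)t)\,\alpha t^{-\alpha-1}\dd t.
\]
The integral tends to $\E\Xi^{\alpha/a}$ as $\eps\to0$. Since $\kappa\gamma<2\lambda$, we can choose $\eps$ and then $y_1$ so that $\cL u\ge cf(x)$ on $O$ for every $\nu$.

Let $\vartheta$ be the exit time from $O$ under any strategy. Then $u(Y,Q)$ stopped at $\vartheta$ is a bounded submartingale, and $\E\int_0^\vartheta f(Y_t+y_1)\dd t<\infty$. On $\{\vartheta=\infty\}$ the process $Y$ is therefore unbounded, and the limit of the submartingale is $0$. By (F2),
\[
g(y+y_1)\le\E[u(Y_\vartheta,Q_\vartheta);\ \vartheta<\infty]\le\PP(\tau<\infty).
\]
Since $g(y+y_1)\sim g(y)$, it remains to let $\kappa\uparrow2\lambda/\gamma$. \qed

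\subsection{Proof of Theorem~\ref{thm:light}}
The function $\mu$ is positive, nondecreasing and concave in $\log y$. So it is slowly varying, and $c\le\mu\le C\log y$ for large $y$. The minimum in~\eqref{rate} is attained at
\[
q_*=\big((n+1)Ay^n/\mu\big)^{1/(n+2)},\qquad\text{and}\qquad\cE=\tfrac{n+2}{n+1}\mu q_*.
\]
Both $q_*$ and $\cE$ are regularly varying with index $n/(n+2)=1-\beta\delta$, which lies in $(1/2,1)$.

\emph{Lower bound on $\psi$.} Fix a small $\eps>0$. By (L), restricting the infimum in~\eqref{rate} to $x\le\log^2y$ changes it by a factor $1+o(1)$. Choose such an $x$ with $\beta\log y+I(x)\le(1+\eps)\mu x$. Then $x\ge c$, because $\mu\le C\log y$. Put
\[
T=q_*y^{-\beta-\eps},\qquad j=\lceil(1+\eps)q_*/x\rceil.
\]
Let $\mathcal B$ be the event that exactly $j$ positions arrive in $[0,T]$, all long and of size at least $x$. Since $j/T\le Cy^{\beta+\eps}$,
\[
-\log\PP(\mathcal B)\le2\lambda T+j\Big(I(x)+\log\frac j{\lambda T}\Big)\le(1+O(\eps))\mu q_*.
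\]

Take any strategy and let $\vartheta=T\wedge\inf\{t:|Q_t|\ge q_*\}$. We have $q_*^2T=o(y^2)$. By Doob's inequality conditionally on $\mathcal G$, there is an event $\mathcal B'\subset\mathcal B$ of probability at least $\PP(\mathcal B)/2$ on which $\sup_{t\le\vartheta}|\sigma\int_0^tQ\dd W|\le\eps y$.

Work on $\mathcal B'\cap\{\vartheta<\tau\}$ and let $Z=\int_0^\vartheta|\nu|\dd t$. The volume that arrives strictly before $\vartheta$ is at most $q_*+Z$. H\"older's inequality and $Y_{\vartheta-}\ge0$ give
\[
kZ^p\le T^\delta\big((1+\eps)y+m(q_*+Z)\big).
\]
As $T=o(y)$, this forces $Z\le y$. Since $T^\delta y=q_*^py^{-\eps\delta+o(1)}$, it then forces $Z=o(q_*)$. At least $(1+\eps)q_*$ units arrive by time $T$, so $|Q_\vartheta|\ge q_*$. Moreover $Y_\vartheta\le(1+\eps)y+m(|Q_\vartheta|+Z)$, which gives $Y_\vartheta/|Q_\vartheta|\le(1+2\eps)y/q_*$.

Apply Lemma~\ref{lem:low} i) with $q_1=\eps|Q_\vartheta|$. From any state satisfying these two bounds, the ruin probability is at least
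\[
\Phi\big((1+O(\eps))\,y/q_*^a\big)\exp(-Cy/q_*).
\]
Now $-\log\Phi(z)\sim Az^n$, $an=n+1$ and $y/q_*=o(\cE)$. By (F2),
\[
-\log\psi(y)\le(1+O(\eps))\big(\mu q_*+Ay^n/q_*^{n+1}\big)=(1+O(\eps))\,\cE(y).
\]

\emph{Upper bound on $\psi^\phi$.} Fix a small $\eps>0$. The definition of $\mu$ gives $\PP(\zeta\ge x)\le y^\beta e^{-\mu x}$ for all $x$. Using (F6), replace $\mu$ by a smooth equivalent, and redefine $q_*$ and $\cE$ accordingly. Integrating the tail bound gives, for large $y$,
\begin{equation}\label{mgf}
\E e^{(1-\eps)\mu\zeta}\le Cy^{(1-\eps/2)\beta},\qquad\E[e^{(1-\eps)\mu\zeta};\ \zeta>\log^2y]=o(1/y).
\end{equation}
Put $\theta=\frac n{n+2}\cE/y$ and $\nu_*=(ay/(pkq_*))^{1/\delta}=y^{\beta+o(1)}$. From~\eqref{constants} and the formula for $q_*$,
\begin{equation}\label{ident}
pk\nu_*^\delta\theta=\mu,\qquad\tfrac12\sigma^2q_*^2\theta=\delta k\nu_*^p.
\end{equation}
From now on let $x=|q|/q_*$. Since $\phi\sim\sigma^2\theta/2$, the capped rule has
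\[
|\nu|=(1+o(1))\nu_*h(x),\qquad h(x)=\min\{x^{2/p},x^{-1/\delta}\}.
\]

\emph{Step 1: the supersolution.} Let $\rho=2\delta/p\in(0,1]$ and define
\[
s(x)=\min\{(x/\eps)^\rho,\,1,\,x^{-(n+2)}\},\qquad G(x)=\frac{n+1}{n+2}\int_x^{1/\eps}s,\qquad V=(1-\eps)\,\cE(y)\,G(x)^+.
\]
We show that $\cL e^{-V}\le0$ on $O=\{y>y_1,\ x<1/\eps\}$ for large $y_1$. It\^o's formula applies on $O$, because $G'$ is locally Lipschitz on $(0,\infty)$, and between arrivals $Q$ is either always zero or never zero.

For large $y$, the function $V$ is nondecreasing in $y$ and $(1-\eps)\mu$-Lipschitz in $q$. Put $B=G-xG'$. On $[0,1/\eps]$ it is bounded away from zero. Comparing $s$ with $\min\{1,x^{-(n+2)}\}$ gives $B\le\min\{1,x^{-(n+1)}\}$. Considering $x\le1$ and $x\ge1$ separately, we obtain on $[0,1/\eps]$
\begin{equation}\label{profile}
x^2B^2\le hs,\qquad h^pB\le hs,\qquad s\asymp h^\delta.
\end{equation}
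Write $\omega=|V_q|$. On $O$, by (F6),~\eqref{ident} and~\eqref{profile},
\[
V_y=(1-\eps+o(1))\theta B,\qquad V_{yy}=O(\cE/y^2)=o(V_y^2),\qquad\omega=(1-\eps)\mu s(x)\asymp\theta|\nu|^\delta.
\]

\emph{Step 2: trading and diffusion.} By~\eqref{ident} and~\eqref{profile},
\begin{align}
e^V\cD e^{-V}&=\tfrac12\sigma^2q^2(V_y^2-V_{yy})+k|\nu|^pV_y-\omega|\nu|\notag\\
&=(1-\eps)\mu\nu_*\Big((1-\eps)\frac\delta px^2B^2+\frac1ph^pB-hs+o(hs)\Big)\le-\frac{\eps\delta}{2p}\,\omega|\nu|.\label{DV}
\end{align}

\emph{Step 3: jumps.} By~\eqref{mgf}, jumps with $\zeta>\log^2y$ contribute at most $o(\theta)$ to $e^V\cJ e^{-V}$. The $q$-derivative of $\cE G(|q|/q_*)$ is $\rho$-H\"older with constant $C\mu q_*^{-\rho}$. By~\eqref{ident} this constant is $O(\theta^{1+\delta/p})$, and $\theta$ decays like a power of $y$. Since $G^+\ge G$, for $\zeta\le\log^2y$ we get
\begin{equation}\label{incr}
V(y,q)-V(y,q+\xi)\le\omega\sgn(q)\xi+o(\theta).
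\end{equation}

Suppose first that $|\nu|>K$, for a large constant $K$. By~\eqref{incr}, symmetry and monotonicity in $y$,
\[
e^V\cJ e^{-V}\le4\lambda\big(\E\cosh(\omega\zeta)-1\big)+o(\theta).
\]
Here $\theta=O(\omega|\nu|)$. Fix $\omega_0>0$ with $\E e^{2\omega_0\zeta}<\infty$. If $\omega\le\omega_0$, the first term is at most $C\omega\le C\omega|\nu|/K$. If $\omega>\omega_0$, then $|\nu|^\delta\ge c/\theta$, so $|\nu|\ge y^{\beta-o(1)}$. The first term is then $o(\omega|\nu|)$ by~\eqref{mgf}. For large $K$ and $y$, the jumps are therefore absorbed by~\eqref{DV}.

Suppose now that $|\nu|\le K$. Then $\omega=O(\theta)$ and $x=o(1)$. For $\zeta\le\log^2y$, the lower bound on $V_y$ gives $V(y+m\zeta,q+\xi)-V(y,q+\xi)\ge c\theta\zeta$. With~\eqref{incr},
\[
e^V\cJ e^{-V}\le2\lambda\big(\E[\cosh(\omega\zeta)e^{-c\theta\zeta}]-1\big)+o(\theta)=-2\lambda c\eta\theta+o(\theta)<0.
\]

Thus $\cL e^{-V}\le0$ on $O$. At any exit from $O$ we have $V\le\cE(y_1)$. By (F1),
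\[
\psi^\phi(y)\le C\exp\big(-(1-\eps)G(0)\cE(y)\big).
\]
Since $G(0)\to1$ as $\eps\to0$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:growth}}
For any strategy and any bounded stopping time $\vartheta$, localisation and Fatou's lemma give $\E Y_{\vartheta\wedge\tau}\le y+\gamma\E[\vartheta\wedge\tau]$. This proves the first claim. It also shows that $\sup_{t\le T\wedge\tau}Y_t=O(T)$ in probability.

Now use $\nu^\phi$. Bounding the minimum in~\eqref{rule} by a geometric mean gives, for $t\in[0,1]$,
\[
|\nu|^\delta\le C(\phi(y)q^2)^{t\delta/p}(y/|q|)^{1-t}=:\epsilon(y)|q|^{\kappa-1}.
\]
In the light-tailed case take $t=1$. In the heavy-tailed case, $t=p/(p+\delta)$ gives $\kappa=a$ and $\epsilon(y)=y^{o(1)}$, and we take $t$ slightly larger. In both cases $\kappa\in(1,2]$, $\E\zeta^\kappa<\infty$ and $\epsilon(y)\to0$. It\^o's formula for $|Q|^\kappa$ and (F4) give
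\[
\kappa\,\E\int_0^{T\wedge\tau}|Q_s|^{\kappa-1}|\nu_s|\dd s\le2\lambda T\,\E\zeta^\kappa.
\]
By Lemma~\ref{lem:path} i), $\epsilon(Y_s)\to0$ on $\{\tau=\infty\}$. Hence $\int_0^{T\wedge\tau}|\nu|^p\dd s=o(T)$ in probability.

By the same lemma and~\eqref{vbounds}, on $\{\tau=\infty\}$ we eventually have $Q_s^2\le CY_s|\nu_s|^p$. So $\int_0^{T\wedge\tau}Q^2\dd s=o(T^2)$ in probability, and the stopped stochastic integral in~\eqref{Y} is $o(T)$ in probability. The law of large numbers now gives $Y_{T\wedge\tau}/T\to\gamma\mathbf 1_{\{\tau=\infty\}}$ in probability. These variables are nonnegative, so the first claim and Scheff\'e's lemma give convergence in $L^1$. \qed

\subsection{Proof of Proposition~\ref{prop:lin}}
Start from $(y,q)$ and suppose that nothing arrives in $[0,1]$. The trading cost is then $c_0q^2$ with $c_0=k\varrho(1-e^{-2\varrho})/2$, and the stochastic integral is a centred Gaussian variable. Hence
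\begin{equation}\label{linruin}
\PP_{y,q}(\tau<\infty)\ge\tfrac12e^{-2\lambda}\quad\text{whenever }y\le c_0q^2.
\end{equation}

i) By~\eqref{linruin} and the proof of Lemma~\ref{lem:path} i), on $\{\tau=\infty\}$ we have $Y_t\to\infty$ and eventually $Y_t>c_0Q_t^2$. This contradicts Lemma~\ref{lem:path} ii) with $\kappa=2$.

ii) Let $K$ be large and let $j$ be the first index with $\zeta_j>K\sqrt y$. Consider the event that $j\le y$, $\zeta_j\le2K\sqrt y$, $\xi_jQ_{T_j-}\ge0$ and $\sum_{i<j}\zeta_i\le2\eta y$. It belongs to $\mathcal G$, since $Q$ depends only on the arrivals. Summing over the values of $j$ shows that its probability is at least $cy\PP(\zeta>\sqrt y)$. On this event, (F3) gives $Y_{T_j\wedge\tau}\le c_0K^2y\le c_0Q_{T_j}^2$ with conditional probability at least $1/2$. Now apply~\eqref{linruin} at $T_j$.

iii) Choose $x>0$ with $\PP(x\le\zeta\le2x)>0$. With probability at least $\exp(-C\sqrt y\log y)$, exactly $\lceil K\sqrt y\rceil$ positions arrive in $[0,1]$, all long and with sizes in $[x,2x]$. Then $Q_1\ge e^{-\varrho}xK\sqrt y$. For large $K$ we conclude at time $1$ as in ii). \qed

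\subsection{Proof of Theorem~\ref{thm:perm}}\label{sec:perm}
The operator $\cD$ is unchanged. A jump now leads to $(y',q')=(y+\Delta,q+\xi)$, where $\Delta=m\zeta-bq\xi-b\zeta^2/2$ and $2\lambda\E\Delta=\gamma$. Put $\bar F(y)=\PP(b\zeta^2/2>y)$.

\emph{Lower bound.} Fix $0<\kappa<2\lambda/\gamma$. Choose a smooth $f\sim\kappa\bar F$ by (F6), and put $g(x)=\int_x^\infty f$. With $x=y+y_1$ and $y_1$ large, let $u=g(x)$ for $y>0$ and $u=1$ for $y\le0$. Then $\cD u\ge0$ on $\{y>0\}$ for every $\nu$.

Let $\pi=\PP(y+\Delta\le0)$. Depending on its sign, a jump causes ruin exactly when $\zeta\ge\zeta_-$ or $\zeta\ge\zeta_+$, where $\zeta_-\le\zeta_+$. Put $\ell=\sqrt{2x/b}$. Solving the quadratic equations gives, for some $t\ge1$,
\[
\zeta_\pm\le\sqrt{\ell^2+q^2}\pm|q|+2m/b=\ell t^{\pm1}+2m/b.
\]
If $t^\alpha\le2$, regular variation gives $\pi\ge(\frac12(t^\alpha+t^{-\alpha})-o(1))\bar F(x)$. If $t^\alpha>2$, then $\pi\ge\frac12\PP(\zeta\ge2^{-1/\alpha}\ell+2m/b)$. In both cases $\pi\ge(1-o(1))\bar F(x)$ as $y_1\to\infty$, uniformly in $(y,q)$.

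On $\{\zeta<\zeta_-\}$ the increment of $u$ is at least $-f(x)\Delta$, and the term $bq\xi$ averages to zero. On $\{\zeta\ge\zeta_-\}$ the increment is at least $\mathbf 1_{\{y'\le0\}}-g(x)$. The latter event has probability at most $2\pi$, so $\E[b\zeta^2/2;\,\zeta\ge\zeta_-]\le\eps+C_\eps\pi$ for every $\eps>0$. For small $\eps$ and large $y_1$, therefore,
\[
\cJ u\ge-(\gamma+2\lambda\eps)f(x)+2\lambda\pi\big(1-2g(x)-C_\eps f(x)\big)\ge cf(x).
\]
The submartingale argument of Section~\ref{sec:heavy}, with $\vartheta=\tau$, gives $\psi(y)\ge g(y+y_1)$. Let $\kappa\uparrow2\lambda/\gamma$.

\emph{Upper bound.} Fix $M>\alpha$ and a small $\eps>0$, and let $P=\{y>\eps q^2\}$. On $P$, for large $y$, the cap in~\eqref{rule} is inactive, and
\begin{equation}\label{permnu}
|\nu|^p\asymp q^2/\sqrt y,\qquad|\nu|^\delta|q|=o(y),\qquad|\nu|^p=o(1+|q||\nu|).
\end{equation}
For the last relation, consider $|q|\le1$ and $|q|\ge1$ separately.

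Let $w(z)=\min\{1,(\eps/(z-b/2)^+)^M\}$ and $u=w\big((y+bq^2/2)/q^2\big)$. Thus $u=(\eps q^2/y)^M$ on $P$ and $u=1$ off $P$. By~\eqref{permnu}, on $P$ and for large $y$,
\[
\cD u\le u\big(C|\nu|^p/y-2M|\nu|/|q|\big)\le-M|\nu|u/|q|.
\]
The quantity $y+bq^2/2$ increases at every jump, and $z|w'|\le Cw$. So the proof of~\eqref{Ju} gives
\[
\cJ u\le Cu/|q|+2\lambda H(y),\qquad H(y)=\E\,w\big(y/((1+\eps)\zeta)^2\big).
\]
The first term is absorbed by $\cD u$ unless $|\nu|\le C$. In that case $q^2\le C\sqrt y$, and $u/|q|\le Cy^{-M/2}=o(\bar F(y))$. By (F5), $H\sim h_\eps\bar F$, where $h_\eps\to1$ as $\eps\to0$. Hence, on $P$,
\begin{equation}\label{permu}
\cL u\le(2\lambda h_\eps+o(1))\bar F(y).
\end{equation}

Next let $f$ be as in (F6) with index below $-1$. Put $g(y)=\int_y^\infty f$ and $U_f=(g+\eps fq^2)\mathbf 1_P$. A jump from $P$ into $P$ has $y'\ge y/(1+b/(2\eps))$. For any jump from $P$ it follows that
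\begin{align*}
g(y')\mathbf 1_P(y',q')&\le g(y)-f(y)\Delta+Cf(y)\min\{|\Delta|,\Delta^2/y\},\\
f(y')\mathbf 1_P(y',q')&\le f(y)\big(1+C\min\{1,|\Delta|/y\}\big).
\end{align*}
For jumps out of $P$, the first bound holds because $g\asymp yf$ makes its right side nonnegative. Since $|q|\le C\sqrt y$ and $\E\zeta^2<\infty$, dominated convergence gives
\[
\E\min\{|\Delta|,\Delta^2/y\}+\E\big[q'^2\min\{1,|\Delta|/y\}\big]\le Cq^2/\sqrt y+o(1).
\]
Also $\E q'^2=q^2+\E\zeta^2$ and $\cD U_f\le f(C|\nu|^p-2\eps|q||\nu|)$. With~\eqref{permnu} we obtain, on $P$,
\begin{equation}\label{permU}
\cL U_f\le-\big(\gamma-2\lambda\eps\,\E\zeta^2-o(1)\big)f.
\end{equation}

Take $f\sim2\lambda h_\eps\bar F/(\gamma-4\lambda\eps\,\E\zeta^2)$ and $\tilde f=f/y$. By~\eqref{permu} and~\eqref{permU}, both $u+U_f$ and $U_{\tilde f}$ are supersolutions on $O=P\cap\{y>y_1\}$ for large $y_1$. The process leaves $O$ either outside $P$, where $u=1$, or inside $P$ with $y\in[cy_1,y_1]$, where $U_{\tilde f}$ is bounded away from zero. So $u+U_f+KU_{\tilde f}\ge1$ at every exit, for a large constant $K$. By (F1),
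\[
\psi^\phi(y)\le\int_y^\infty(f+K\tilde f)\sim\frac{2\lambda h_\eps}{\gamma-4\lambda\eps\,\E\zeta^2}\,\E\Big(\frac b2\zeta^2-y\Big)^+.
\]
Letting $\eps\to0$ completes the proof. \qed

\end{document}
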